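\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}

\title{\LARGE\bf A Three-Quarters Law for the Primal-Dual Residual in\\ Distributed Smooth Non-convex Optimization on Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-timescale EXTRA brings a squared primal-dual residual below $\epsilon$ in $\mathcal{O}(1/\epsilon)$ communication rounds. We determine how far the network dependence of this guarantee can be improved by zero-respecting, possibly randomized, algorithms. Let the local objectives be non-negative and $l$-smooth, with total initial value at most $\Delta$, and let $N=l\Delta/\epsilon$. On a path of $n$ agents, with $N\ge Cn^3$, the optimal number of rounds for the scale-invariant form of the residual is $\Theta(n^{3/4}N)$. The known $\Omega(nN)$ barrier, which holds for a stricter measure, therefore fails for this residual. On a $d$-dimensional grid of side $m$, with $N\ge C_dm^3$, the answer is $\Theta_d(m^{(d+2)/(2d+2)}N)$. Over all networks with spectral gap at least $\gamma$, with $N\ge C$, it is $\Theta(\min\{\gamma^{-1/2},N^{1/2}\}N)$. The lower bounds come from objectives that remain hard when distant agents disagree widely. The matching algorithm for grids places the agents at different points of one heavy-ball trajectory.
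\end{abstract}

\section{INTRODUCTION}

Suppose that $n$ agents, linked by a connected undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, cooperate to solve
\begin{align}\label{P1}
\min_{x\in\R^p}\Big\{F(x)=\sum_{i=1}^n f_i(x)\Big\},
\end{align}
where the smooth and possibly non-convex function $f_i$ is known only to agent $i$. Each agent keeps an estimate $x_i$. Progress is measured by a residual that adds a stationarity error to a consensus error. We ask how many communication rounds are needed to make the residual at most $\epsilon$.

Existing results use two kinds of residual. The first kind comes from the optimality conditions of the consensus-constrained problem, and charges only for the differences between neighbors. It is natural for primal-dual methods such as Prox-PDA~\cite{hong}. Peng, Farokhi and Pu~\cite{peng} use it for Two-timescale EXTRA (TT-EXTRA), a variant of EXTRA~\cite{shi}. They prove an $\mathcal{O}(1/\epsilon)$ bound and note that this rate agrees with the lower bound of Sun and Hong~\cite{sun}. For general linear constraints, the penalty method of Kong, Melo and Monteiro~\cite{kong} reduces such a squared residual to $\epsilon$ in $\mathcal{O}(\epsilon^{-3/2})$ steps, whatever the conditioning of the constraints.

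The second kind divides the consensus error by the spectral gap $\gamma$ of the network, and so forces distant agents to agree as well. The $\Omega(\gamma^{-1/2}/\epsilon)$ bound of~\cite{sun}, which reads $\Omega(n/\epsilon)$ on a path, is proved for this kind. Liu, Lin and Xu~\cite{liu} obtain the same effect by multiplying the constraint matrix by the length of the path. The bounds in~\cite{lu,yuan} measure $\nabla F$ at a single point. These arguments compare all local gradients with gradients at one common point. For a residual of the first kind that comparison loses a factor $\gamma^{-1/2}$ in the gradient norm, so they leave its network dependence open.

In this work, we settle that dependence for paths, for grids and for the worst network with a given gap. The results concern zero-respecting algorithms and sufficiently small $\epsilon$, and they are tight up to constant factors. On a path the network factor is $n^{3/4}$. On a $d$-dimensional grid it is $\gamma^{-(d+2)/(4d+4)}$, and on the worst network it is $\gamma^{-1/2}$. We also treat all intermediate weights on the consensus error. On grids, the weight used in~\cite{sun} is, up to a constant, the smallest for which the bound of~\cite{sun} holds. In comparison, TT-EXTRA with the step-sizes certified in~\cite{peng} has network factor $\Omega(n^2)$ on a path.

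Several of our tools are known. Zero-chains, and the device of inserting convex chains between non-convex links, are due to Carmon et al.~\cite{carmon1,carmon2}. Alternating the links between two distant sets of agents follows~\cite{arjevani,scaman,sun}. Making the average gradient along a short trajectory small is the idea behind~\cite{cutkosky} and the restarted methods of~\cite{lilin}. We also use the discrete gradient of~\cite{mclachlan} and a network version of the sup-convolution of~\cite{lasry}. The new ingredients are a rounding of a trajectory into a configuration of agents, and a hard instance that limits every such use of disagreement.

\subsection{Notations}
Bold letters denote stacked vectors $\bx=(x_1,\dots,x_n)\in\R^{np}$, on which an $n\times n$ matrix acts blockwise. We write $f(\bx)=\sum_if_i(x_i)$ and $\bar F=F/n$. For a positive semidefinite matrix $B$, let $\|\bx\|_B^2=\bx^TB\bx$. The normalized norms are $|\bx|=\|\bx\|/\sqrt n$ and $|\bx|_B=\|\bx\|_B/\sqrt n$. For a mixing matrix $W$, let $\cL=I_n-W$ and $\gamma(W)=1-\lambda_2(W)$. Finally, $\Pi=\bm1\bm1^T/n$. In statements about $d$-dimensional grids, implied constants may depend on $d$.

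\section{Staggered Heavy Ball (S-HB) and Its Optimality}

We first define the residual. We then give the algorithm, the model and the two main theorems.

\begin{defi}\label{def}
The residual of $\bx$ with consensus weight $\theta\ge1$ is
\[
R_\theta(\bx)=\frac1n\Big\|\sum_{i=1}^n\nabla f_i(x_i)\Big\|^2+\theta l^2\|\bx\|_{\cL}^2,
\]
where $l$ is the smoothness constant of the $f_i$.
\end{defi}

The residual of~\cite{peng} is $\|\nabla f(\bx)+A^T\lambda+(I_n-\tilde W)\bx\|^2+\|A\bx\|^2$, and the conditions there give $\cL/3\preceq A^TA\preceq\cL/2$. The range of $A^T$ is the kernel of $\Pi$. Hence, for $l=1$, the minimum of that residual over $\lambda$ lies between $R_1/3$ and $R_1$. For other $l$ the two agree up to factors depending only on $l$, and the factor $l^2$ in Definition~\ref{def} makes $R_\theta$ scale invariant. The best $A^T\lambda$ is obtained from one network average, which takes $\mathcal{O}(m)$ rounds on a grid of side $m$. At the other end, for $l=1$ and equal edge weights, the measure of~\cite[Eq.~(18)]{sun} is $R_\theta/n$ with $\theta=1/\gamma(W)$.

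Let $F(0)\le\Delta$. Replacing each $f_i(x)$ by $af_i(x/b)$ multiplies $(l,\Delta,R_\theta)$ by $(a/b^2,a,a^2/b^2)$. We may therefore give $l$ and $\epsilon$ any convenient values, provided that we preserve
\[
N=l\Delta/\epsilon .
\]

\subsection{Algorithm}
The grid of side $m$ has $\mathcal{V}=\{1,\dots,m\}^d$, so $n=m^d$. Its mixing matrix $W_{m,d}$ puts weight $1/(4d)$ on each pair of nearest neighbors and has gap $(1-\cos(\pi/m))/(2d)\ge1/(dm^2)$. The case $d=1$ is the path. For $1\le\theta\le m^2$, set
\begin{align}\label{par}
\mu=m/\sqrt\theta,\qquad k=\big\lceil\mu^{d/(2d+2)}\big\rceil,\qquad \ell=\big\lceil\sqrt\theta k^2\big\rceil,\qquad B=I_n+\theta k^2\cL .
\end{align}
We scale the problem so that $l=1/2$. Given an anchor $x^0\in\R^p$, define
\begin{align}\label{env}
\Psi(x)=\max_{\bh\in\R^{np}}\Big\{\frac1n\sum_{i=1}^n\big[f_i(x+h_i)-\langle\nabla f_i(x^0),h_i\rangle\big]-\frac12|\bh|_B^2\Big\}.
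\end{align}
Let $\bh(x)$ be the maximizer, and let $\Gamma(x,v)=\int_0^1\nabla\Psi(x+sv)\,ds$. Algorithm~\ref{alg} runs a frictionless heavy ball on $\Psi$ and restarts whenever $\bar F$ has dropped by $k^2$. All agents hold copies of $x^t$ and $v^t$.

\begin{algorithm}[h]
\caption{S-HB}\label{alg}
\begin{algorithmic}[1]
\State Set $x^0=0$
\State Set $v^0=0$ and define $\Psi$ by \eqref{env} with anchor $x^0$\label{restart}
\For{$t=0,\dots,k-1$}
\State Compute $\hat g^t$ within distance $1$ of $\Gamma(x^t,v^t)$ and set $x^{t+1}=x^t+v^t-\hat g^t$
\State If $\bar F(x^{t+1})\le\bar F(x^0)-k^2$, replace $x^0$ by $x^{t+1}$ and go to line~\ref{restart}
\State Compute $\tilde g^t$ within distance $1$ of $g^t=\Gamma(x^t,x^{t+1}-x^t)$ and set $v^{t+1}=v^t-\tilde g^t$
\EndFor
\State Agent $i$ outputs $X_i=c(\tau_i)+\tilde h_i(\tau_i)$
\end{algorithmic}
\end{algorithm}

The last line uses three objects.
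\begin{itemize}
\item (Curve) The $1$-periodic polygonal curve $c:\R\to\R^p$ visits $x^0,\dots,x^k$ and returns the same way. It traverses each of its $2k$ segments at constant speed in time $1/(2k)$.
\item (Offsets) For $s=0,1/k^2,\dots,1-1/k^2$, the agents compute $\bh(c(s))$ with error at most $1$ in $|\cdot|_B$. The periodic linear interpolation of these values is $\tilde\bh(s)$.
\item (Phases) Tile $\mathbb{Z}^d$ by cubes of side $\ell$. Each cube $Q$ that meets the grid draws an independent uniform $\omega_Q\in[0,1)$, and
$\tau_i=\sum_Q\omega_Q\max\{0,1-\operatorname{dist}_\infty(i,Q)/\ell\}$.
\end{itemize}

\begin{remark}
The exponent can be read off as follows, for $d=\theta=1$. A run of $k$ steps without a restart gives a curve of length $\mathcal{O}(k^2)$ with a small average gradient. It takes $k^2$ consecutive agents to traverse the curve with small differences between neighbors. The envelope keeps the gradient fluctuation of such a group at $\mathcal{O}(k)$, so $k^2$ independent groups average it out. Thus $n=k^4$, and each step gains $k$ times as much as a gradient step.
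\end{remark}

\begin{remark}
For small $\theta$, distant agents may output very different points, and $\nabla F$ need not be small at any of them. The residual permits this, and S-HB relies on it.
\end{remark}

\subsection{Assumptions}

\begin{assumption}\label{AssF}
Each $f_i:\R^p\to\R$ is non-negative with $l$-Lipschitz gradient, and $F(0)\le\Delta$. The dimension $p$ is arbitrary.
\end{assumption}

\begin{assumption}\label{AssW}
The matrix $W$ is symmetric with non-negative entries, $W\bm1=\bm1$ and $\gamma(W)>0$. If $i\ne j$ are not neighbors, then $W_{ij}=0$.
\end{assumption}

\begin{assumption}\label{AssA}
The algorithm is zero-respecting. Agent $i$ has a set of known coordinates, initially empty. Between rounds it may evaluate $f_i$ and $\nabla f_i$ at finitely many points supported on this set, and the support of each gradient is added to the set. In a round it exchanges messages with its neighbors and acquires their known coordinates. Its estimate $x_i^r$ after $r$ rounds is supported on its known coordinates. Randomization is allowed.
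\end{assumption}

Assumption~\ref{AssA} covers the linear-span methods of~\cite{sun} and TT-EXTRA, started at zero. Let $T(W,\theta,N)$ be the least $T$ for which some such algorithm, given $W,\theta,l,\Delta,\epsilon$, achieves $\min_{r\le T}R_\theta(\bx^r)\le\epsilon$ with probability at least $1/2$ on every instance. Our lower bounds allow messages of any size and hold for every outcome of the randomness. Our algorithms use $\mathcal{O}(1)$ vectors per edge and $\mathcal{O}(1)$ evaluations per agent in each round.

\subsection{Complexity analysis}

\begin{thm}[Paths and grids]\label{ThmGrid}
Let Assumptions~\ref{AssF}--\ref{AssA} hold. For each $d\ge1$ there is a constant $C_d$ such that, for $m\ge3$, $1\le\theta\le m^2$ and $N\ge C_dm^3$,
\[
T(W_{m,d},\theta,N)=\Theta\Big(m\,\big(\sqrt\theta/m\big)^{\frac{d}{2d+2}}\,N\Big).
\]
S-HB attains the upper bound. In particular, $T(W_{n,1},1,N)=\Theta(n^{3/4}N)$ on the path.
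\end{thm}

For $\theta=m^2$ this is the known order $mN$, while every $\theta=o(m^2)$ gives $o(mN)$. The next theorem shows that some other networks allow no such saving once $N$ is large.

\begin{thm}[Worst network]\label{ThmWorst}
Let Assumptions~\ref{AssF}--\ref{AssA} hold. There is an absolute constant $C$ such that, for $0<\gamma\le1$, $1\le\theta\le1/\gamma$ and $N\ge C$,
\[
\sup_{W:\ \gamma(W)\ge\gamma}T(W,\theta,N)=\Theta\big(\min\{\gamma^{-1/2},\sqrt{\theta N}\}\,N\big).
\]
The supremum is over networks of all sizes.
\end{thm}

The new part of Theorem~\ref{ThmWorst} is the lower bound. The two upper bounds come from known methods, namely gradient tracking with accelerated mixing~\cite{nedic,lu} and the quadratic penalty method~\cite{kong}. We include short proofs that fit our residual and have no logarithmic factors.

\section{Proofs of Theorems~\ref{ThmGrid} and~\ref{ThmWorst}}

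\subsection{Key lemmas}
We use six lemmas, all proved in the appendix. The first four concern S-HB on the grid, with $l=1/2$ and the parameters \eqref{par}.

\begin{lemma}\label{Le1}
The maximizer in \eqref{env} is unique and satisfies
\begin{align}\label{opt}
(B\bh(x))_i=\nabla f_i(x+h_i(x))-\nabla f_i(x^0).
\end{align}
Moreover $\bh(x^0)=0$, $|\bh(x)-\bh(x')|_B\le\|x-x'\|$ and $\Psi(x)\ge\bar F(x)+\frac14|\bh(x)|_B^2$. The function $\Psi$ is $1$-smooth, with $\nabla\Psi(x)=\frac1n\sum_i\nabla f_i(x+h_i(x))$.
\end{lemma}

\begin{lemma}\label{Le2}
If step $t$ does not cause a restart, then $\|v^{t+1}\|\le5k$, $\|x^{t+1}-x^t\|\le11k$ and $|\bh(x^{t+1})|_B\le6k$. If the loop completes, then $\|\frac1k\sum_{t<k}g^t\|\le6$.
\end{lemma}

\begin{lemma}\label{Le3}
The output $\mathbf X$ of S-HB satisfies $\E R_\theta(\mathbf X)\le C_d'n$, where $C_d'$ depends only on $d$.
\end{lemma}

\begin{lemma}\label{Le4}
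Each step of the loop can be carried out in $\mathcal{O}(m)$ rounds, and the last line in $\mathcal{O}(km)$ rounds.
\end{lemma}

The next lemma gives both lower bounds. It applies to any network that contains two distant sets and a family of well-connected groups. In it, $k$ is a free parameter.

\begin{lemma}\label{Le5}
Let $\nu,\theta\ge1$, and let $k\ge10$ and $1\le K\le k^2$ be integers. Put $\pi_1=\dots=\pi_K=1/K$ and $\pi_+=\pi_-=1$. Suppose that $V_1,\dots,V_K,V_+,V_-$ are disjoint sets of agents with $|V_a|\ge\pi_an/\nu$ and $\operatorname{dist}(V_+,V_-)\ge D$. Suppose also that
\begin{align}\label{poin}
\sum_{a=1}^K\sum_{i\in V_a}(u_i-\bar u_a)^2\le\nu\theta k^4\,u^T\cL u\qquad\text{for all }u\in\R^n,
\end{align}
where $\bar u_a$ is the mean of $u$ on $V_a$. There are $c_\nu,C_\nu>0$, depending only on $\nu$, such that
\[
N\ge C_\nu\Big(k^2+K^2+\frac{K}{\theta\gamma(W)}\Big)\quad\Longrightarrow\quad T(W,\theta,N)\ge c_\nu\frac{DN}{k}.
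\]
\end{lemma}

\begin{lemma}\label{Le6}
If $\gamma(W)\ge\gamma$, $1\le\theta\le1/\gamma$ and $N\ge1$, then $T(W,\theta,N)=\mathcal{O}(\min\{\gamma^{-1/2},\sqrt{\theta N}\}N)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{ThmGrid}}
Take $k$ and $\ell$ from \eqref{par}. We must show that $T=\Theta(mN/k)$. Note that $k^2\le4m$.

\emph{Upper bound.} Scale so that $l=1/2$ and $\epsilon=2C_d'n$. Then $\bar F(0)\le4C_d'N$. Each restart lowers $\bar F\ge0$ by at least $k^2$, so there are $\mathcal{O}(N/k^2)$ restarts. By Lemma~\ref{Le4}, S-HB stops after $\mathcal{O}((1+N/k^2)km)=\mathcal{O}(mN/k)$ rounds. By Lemma~\ref{Le3} and Markov's inequality, $R_\theta(\mathbf X)\le\epsilon$ with probability at least $1/2$.

\emph{Lower bound.} Let $m'=\lfloor m/3\rfloor\ge m/5$. Let $V_-$ and $V_+$ be the first and last $m'$ layers in the first coordinate. Their distance is at least $m/3$. Between them lies a cube of side $m'$. In this cube choose $K=\lfloor m'/\ell'\rfloor^d$ disjoint cubes $V_1,\dots,V_K$ of side $\ell'=\min\{m',\ell\}$.

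Either $K=1$ or $K\le(\mu/k^2)^d\le k^2$. Also $K|V_a|\ge(m'/2)^d\ge n/10^d$ for $a\le K$. The gap of a grid of side $\ell'$ bounds the left side of \eqref{poin} by $d\ell'^2u^T\cL u\le4d\theta k^4u^T\cL u$. Lemma~\ref{Le5} thus applies with $\nu=10^d$ and with $10k$ in place of $k$. Its threshold for $N$ is $\mathcal{O}(m^3)$, because $K\le4m$ and $\gamma(W_{m,d})\ge1/(dm^2)$. Hence $T=\Omega(mN/k)$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{ThmWorst}}
The upper bound is Lemma~\ref{Le6}. For the lower bound, let $D\ge1$ be an integer and $q=3D$. Take a clique $V_1$ of $q$ agents with edge weights $1/(2q)$. To one of them, $i_0$, attach a path of $q$ further agents with edge weights $1/4$. Let $V_-$ and $V_+$ be the first and last $D$ agents of this path.

Write $U=u^T\cL u$. The clique edges give $\sum_{i\in V_1}(u_i-\bar u_1)^2\le2U$. For $i$ on the path, the Cauchy--Schwarz inequality gives $(u_i-u_{i_0})^2\le4qU$. Therefore
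\[
\sum_{i=1}^n(u_i-\bar u_1)^2\le2U+q(8qU+4U)\le126D^2U,
\]
and $\gamma(W)\ge1/(126D^2)$. We apply Lemma~\ref{Le5} with $K=1$, $k=10$ and $\nu=6$.

If $\gamma\le1/126$, choose $D=\lfloor\min\{(126\gamma)^{-1/2},c\sqrt{\theta N}\}\rfloor$. For a small absolute constant $c$ and large $N$, we have $D\ge1$, $\gamma(W)\ge\gamma$, and the condition on $N$ in the lemma holds. Thus $T=\Omega(DN)$. If $\gamma>1/126$, the triangle with $W=\Pi$ and three singleton sets gives $T=\Omega(N)$, which suffices.\hfill$\blacksquare$

\section{Comparison with TT-EXTRA}
TT-EXTRA has primal step-size $1/\beta$, dual step-size $\rho$ and a second mixing matrix $\tilde W$. The conditions of the convergence theorem in~\cite{peng} imply
\begin{align}\label{tt}
\rho>8l/\gamma(W),\qquad \beta>\tfrac{\rho}{2}\|I_n-\tilde W\|,\qquad I_n-\tilde W\succeq\cL/2 .
\end{align}

\begin{prop}\label{prop}
Let $N>2$. With any parameters allowed by that theorem, TT-EXTRA started at zero needs at least $(N-2)\|\cL\|/(2\gamma(W))$ iterations to reach $R_\theta\le\epsilon$ on some instance satisfying Assumption~\ref{AssF}.
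\end{prop}

\begin{proof}
By \eqref{tt}, $\beta\ge2l\|\cL\|/\gamma(W)$. Let $g=2\sqrt{\epsilon/n}$. Give every agent the same non-negative, $l$-smooth, one-sided Huber function on $\R$, with value $\Delta/n$ at zero and slope $-g$ wherever its value is at least $g^2/(2l)$. The agents stay in consensus and perform gradient descent with step $1/\beta$. The residual equals $ng^2=4\epsilon$ as long as $\Delta/n-rg^2/\beta\ge g^2/(2l)$, that is, for $r\le\beta(N-2)/(4l)$.
\end{proof}

Table~\ref{tab} collects the network factors from Proposition~\ref{prop} and Theorem~\ref{ThmGrid}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Network & TT-EXTRA, parameters of~\cite{peng} & Optimal, $\theta=m^2$ & Optimal, $\theta=1$\\
\hline
Path & $\Omega(n^2)$ & $\Theta(n)$ & $\Theta(n^{3/4})$\\
Square grid & $\Omega(n)$ & $\Theta(n^{1/2})$ & $\Theta(n^{1/3})$\\
Cubic grid & $\Omega(n^{2/3})$ & $\Theta(n^{1/3})$ & $\Theta(n^{5/24})$\\
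\hline
\end{tabular}
\caption{Worst-case number of rounds divided by $N$, for $N\ge C_dm^3$.}\label{tab}
\end{table}

\section{CONCLUSIONS}
For zero-respecting algorithms and small $\epsilon$, the network factor in the guarantee of TT-EXTRA can be reduced to $n^{3/4}$ on a path, and no further. The optimal factor depends on the dimension of a grid, and it returns to $\gamma^{-1/2}$ on a clique with a tail. The spectral gap alone therefore does not determine the cost of a small primal-dual residual. We leave open a formula for general graphs, and whether a deterministic or single-loop method can attain the grid bounds.

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{Le1}}
The first term in \eqref{env} is $\frac12$-smooth in $\bh$ for the norm $|\cdot|$, and $|\cdot|\le|\cdot|_B$. The objective is therefore $\frac12$-strongly concave for $|\cdot|_B$. Its maximizer is unique and is characterized by \eqref{opt}, which gives $\bh(x^0)=0$. Its value at $\bh=0$ is $\bar F(x)$, so strong concavity gives $\Psi(x)\ge\bar F(x)+\frac14|\bh(x)|_B^2$.

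Let $\mathbf e=\bh(x)-\bh(x')$. Subtracting two copies of \eqref{opt} and pairing with $\mathbf e$ yields
\[
|\mathbf e|_B^2\le\tfrac12\big(\|x-x'\|+|\mathbf e|\big)|\mathbf e|\le\tfrac12\big(\|x-x'\|+|\mathbf e|_B\big)|\mathbf e|_B .
\]
Hence $|\mathbf e|_B\le\|x-x'\|$. The maximizer is unique and continuous in $x$, so the envelope theorem gives the formula for $\nabla\Psi$. Finally, $\|\nabla\Psi(x)-\nabla\Psi(x')\|\le\frac12(\|x-x'\|+|\mathbf e|)\le\|x-x'\|$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Le2}}
Consider the Lyapunov function $P_t=\Psi(x^t)-\bar F(x^0)+\frac12\|v^t\|^2$, for which $P_0=0$. We prove $P_t\le7kt$ by induction, together with the stated bounds.

By the definition of $g^t$, we have $\Psi(x^{t+1})-\Psi(x^t)=\langle g^t,v^t-\hat g^t\rangle$. Smoothness of $\Psi$ gives $\|g^t-\Gamma(x^t,v^t)\|\le\frac12\|\hat g^t\|$, so $\|g^t-\hat g^t\|\le\frac12\|\hat g^t\|+1$. It follows that
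\begin{align}
\Psi(x^{t+1})-\bar F(x^0)+\tfrac12\|v^t-g^t\|^2&=P_t+\tfrac12\|g^t-\hat g^t\|^2-\tfrac12\|\hat g^t\|^2\nonumber\\
&\le P_t+1-\tfrac14\|\hat g^t\|^2.\label{energy}
\end{align}
If there is no restart, then $\bar F(x^{t+1})-\bar F(x^0)>-k^2$. Lemma~\ref{Le1} and $t\le k-1$ now give
\[
\tfrac14|\bh(x^{t+1})|_B^2+\tfrac12\|v^t-g^t\|^2+\tfrac14\|\hat g^t\|^2\le7k(k-1)+1+k^2\le8k^2 .
\]
Thus $|\bh(x^{t+1})|_B\le6k$, $\|\hat g^t\|\le6k$ and $\|v^t-g^t\|\le4k$. Consequently $\|v^{t+1}\|\le4k+1\le5k$ and $\|x^{t+1}-x^t\|\le11k$. By \eqref{energy}, $P_{t+1}\le P_t+1+4k+\frac12\le P_t+7k$, which closes the induction.

If the loop completes, then $\sum_{t<k}\tilde g^t=-v^k$, so $\|\sum_{t<k}g^t\|\le5k+k$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Le3}}
Write $\bh(s)=\bh(c(s))$. By Lemmas~\ref{Le1} and~\ref{Le2}, the curve $c$ is $22k^2$-Lipschitz and, for almost every $s$,
\begin{align}\label{curve}
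|\bh|_B\le17k,\quad|\bh'|_B\le22k^2,\quad|\tilde\bh|_B\le18k,\quad|\tilde\bh'|_B\le24k^2,\quad|\tilde\bh-\bh|_B\le23 .
\end{align}
These curves do not depend on the phases.

\emph{The phases.} The cube containing $i$ has coefficient $1$ in $\tau_i$, so $\tau_i$ is uniform modulo $1$. At most $3^d$ cubes contribute to each $\tau_i$, so neighbors satisfy $|\tau_i-\tau_j|\le\delta:=2\cdot3^d/\ell$. Note that $\theta k^4\delta^2=\mathcal{O}(1)$. The phases on two sets of agents at $\ell_\infty$-distance more than $3\ell$ are independent. For a Lipschitz $1$-periodic function $u$ and neighbors $i,j$, the Cauchy--Schwarz inequality gives
\begin{align}\label{shift}
\E\|u(\tau_i)-u(\tau_j)\|^2\le\delta\,\E\int_{\tau_j-\delta}^{\tau_j+\delta}\|u'\|^2=2\delta^2\int_0^1\|u'\|^2 .
\end{align}

\emph{Consensus error.} Put $z_j=c+\tilde h_j$. For each edge,
\[
X_i-X_j=\big[\tilde h_i(\tau_i)-\tilde h_j(\tau_i)\big]+\big[z_j(\tau_i)-z_j(\tau_j)\big].
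\]
Recall that $\|\mathbf X\|_\cL^2=\sum_{\{i,j\}\in\mathcal{E}}W_{ij}\|X_i-X_j\|^2$. We use uniformity of $\tau_i$ for the first bracket. For the second we use \eqref{shift} and $\sum_iW_{ij}=1$. With \eqref{curve}, this gives
\[
\theta\,\E|\mathbf X|_\cL^2\le\frac2{k^2}\int_0^1|\tilde\bh|_B^2+4\theta\delta^2\int_0^1|\mathbf z'|^2\le648+4\theta\delta^2(46k^2)^2=\mathcal{O}(1).
\]

\emph{Stationarity error.} Let $Y=\frac1n\sum_i\nabla f_i(c(\tau_i)+h_i(\tau_i))$. Then
\[
\E\Big\|\frac1n\sum_i\nabla f_i(X_i)-Y\Big\|^2\le\frac14\int_0^1|\tilde\bh-\bh|^2=\mathcal{O}(1).
\]
Also $\E Y=\int_0^1\nabla\Psi(c(s))\,ds=\frac1k\sum_{t<k}g^t$, which has norm at most $6$.

It remains to bound the variance of $Y$. Put $h_{ij}=h_i-h_j$. Apply \eqref{opt} for agent $i$ at the point $c(\tau_i)$, sum over $i$, and collect the two contributions of each edge:
\begin{align}\label{parts}
nY=\sum_i\nabla f_i(x^0)+\sum_ih_i(\tau_i)+\sum_{\{i,j\}\in\mathcal{E}}\theta k^2W_{ij}\big[h_{ij}(\tau_i)-h_{ij}(\tau_j)\big].
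\end{align}
The first sum is deterministic. The second moments of the terms of the second sum add up to $n\int_0^1|\bh|^2=\mathcal{O}(nk^2)$. By \eqref{shift} and $W_{ij}\le1$, those of the third sum add up to at most
\[
2\theta^2k^4\delta^2\int_0^1\|\bh'\|_\cL^2\le2\theta k^2\delta^2n\int_0^1|\bh'|_B^2=\mathcal{O}(nk^2).
\]
Each random term in \eqref{parts} is independent of all but $\mathcal{O}(\ell^d)$ of the others. Bounding each remaining covariance by the mean of the two second moments, we obtain
\[
\E\|Y-\E Y\|^2=\mathcal{O}(k^2\ell^d/n)=\mathcal{O}(k^{2d+2}/\mu^d)=\mathcal{O}(1).
\]
Since $R_\theta(\mathbf X)/n=\|\frac1n\sum_i\nabla f_i(X_i)\|^2+\frac\theta4|\mathbf X|_\cL^2$, the lemma follows.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Le4}}
By Lemma~\ref{Le2}, every segment on which $\Gamma$ is evaluated has length at most $11k$ and lies within distance $11k^2$ of $x^0$. At its points, $|\bh(x)|_B\le11k^2$.

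In the norm $|\cdot|$, the objective in \eqref{env} has condition number $\kappa=\mathcal{O}(\theta k^2)$. One evaluation of its gradient costs one round and one local gradient. In the norm $|\cdot|_B$ it is $\frac32$-smooth and $\frac12$-strongly concave. Hence its optimality gap at $\bh=0$ is $\mathcal{O}(k^4)$, and a gap of $\frac14$ implies an error of at most $1$ in $|\cdot|_B$. After $j$ steps, Nesterov's method leaves at most $2(1-\kappa^{-1/2})^j$ times the initial gap~\cite[Sec.~2.2]{nesterov}. So $\bh(x)$ is found with error at most $1$ in $\mathcal{O}(\sqrt\theta k\log(2k))$ rounds.

To approximate $\Gamma$, use a Riemann sum with $11k$ points. The quadrature error is at most $\frac12$, and the errors in $\bh$ add at most $\frac12$. Each agent sums its own gradients. One exact average along a breadth-first spanning tree then takes $\mathcal{O}(m)$ rounds, as does an evaluation of $\bar F$. The total for one step is $\mathcal{O}(m)$, because
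\[
\sqrt\theta k^2\log(2k)\le4m\mu^{-1/(d+1)}\log(4\mu)=\mathcal{O}(m).
\]
The last line needs $k^2$ values of $\bh$, which take $\mathcal{O}(km)$ rounds. One agent in each cube draws $\omega_Q$ and floods it to the agents that use it. This takes $\mathcal{O}(m)$ rounds with $\mathcal{O}(1)$ scalars per edge.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Le5}}
In this proof, implied constants depend only on $\nu$. Let $J\ge1$ be an integer such that
\begin{align}\label{S}
S:=Jk^2\ge K^2+K/(\theta\gamma(W)).
\end{align}
The instance has $J$ stages. In each stage the groups $V_1,\dots,V_K$ push on one end of a chain of springs, which is held alternately by $V_+$ and $V_-$. The push can be balanced only if many groups move the other end of the chain. Probe coordinates then force most groups to push on the next stage.

\emph{Step 1: the instance.} Let $\sigma=\tanh$. Fix a smooth non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Let $H(t)=\int_0^t\psi$, so that $\max\{0,t-1\}\le H(t)\le\max\{0,t\}$. Put $M=200k^2$.

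Stage $j$ has coordinates $q_j,\ y_{j,1},\dots,y_{j,k},\ u_j$ and probes $z_{j,1},\dots,z_{j,K}$. There is also one coordinate $w_a$ for each $a\in\{1,\dots,K,+,-\}$. Define $\chi_0=0$ and
\[
\xi_j=1-\psi(u_j/M),\qquad\alpha_{j,b}=\xi_j\sigma'(z_{j,b}/k),\qquad\chi_j=\frac1K\sum_{b=1}^K\alpha_{j,b}.
\]
All of these lie in $[0,1]$. Let $Z_{j,b}=k^2\xi_j\sigma(z_{j,b}/k)-kz_{j,b}$. For $1\le a\le K$, set
\[
\phi_a=\sum_{j=1}^J\Big[-q_j+\chi_{j-1}\sigma(q_j)+MH(u_j/M-3)+Z_{j,a}-\frac1K\sum_{b=1}^KZ_{j,b}\Big].
\]
Write $y_{j,0}=q_j/\sqrt k$ and $y_{j,k+1}=u_j/\sqrt k$. For $0\le t\le k$, spring number $(j-1)(k+1)+t$ is the function
\[
kH\big((y_{j,t}-y_{j,t+1})/\sqrt k\big).
\]
Let $\phi_+$ be the sum of the even-numbered springs and $\phi_-$ the sum of the odd-numbered ones. For all $K+2$ indices $a$, set
\[
\tilde\phi_a=\phi_a+\sqrt S\Big(w_a-\frac13\sum_b\pi_bw_b\Big),\qquad f_i=\frac{\pi_an}{|V_a|}\,S\,H\big(300+\tilde\phi_a/S\big)\quad(i\in V_a).
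\]
All other agents have $f_i=0$. Note that $\sum_a\pi_a=3$.

Each bracket in $\phi_a$ has gradient of norm $\mathcal{O}(k)$ and Hessian of norm $\mathcal{O}(1)$, and each coordinate occurs in at most two brackets. Each spring has gradient $\mathcal{O}(\sqrt k)$ and Hessian $\mathcal{O}(1)$, and springs of equal parity share no coordinate. Hence $\|\nabla\tilde\phi_a\|=\mathcal{O}(\sqrt S)$ and $\|\nabla^2\tilde\phi_a\|=\mathcal{O}(1)$. By the chain rule, every $f_i$ is $l_0$-smooth for some $l_0\ge1$ depending only on $\nu$. Moreover $f_i\ge0$, and $\tilde\phi_a(0)=0$ gives $F(0)\le900nS$.

In $\sum_a\pi_a\tilde\phi_a$ the terms in $Z$ and $w$ cancel. The springs of stage $j$ add up to at least $q_j-u_j-k(k+1)$, and $MH(u_j/M-3)\ge u_j-4M$. Therefore
\begin{align}\label{floor}
\sum_a\pi_a\tilde\phi_a(x)\ge-803S\qquad\text{for all }x.
\end{align}

\emph{Step 2: the coordinate $u_J$ is learned late.} Give level $0$ to $q_1$ and all $w_a$. Give level $(j-1)(k+1)+t$ to $y_{j,t}$ for $1\le t\le k$, and level $j(k+1)$ to $u_j$, $z_{j,b}$ and $q_{j+1}$.

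Suppose that all coordinates of level $j(k+1)$ vanish, where $j\ge1$. Then $\alpha_{j,b}=\chi_j=1$, and the partial derivatives of $\phi_1,\dots,\phi_K$ in these coordinates vanish too. These functions do not involve the $y_{j,t}$ with $1\le t\le k$. Spring $\iota$ joins levels $\iota$ and $\iota+1$, and its gradient vanishes when both of its coordinates do.

Now consider an agent that knows only levels at most $\iota$, where $\iota\ge0$. By the above, a query can reveal a higher level only if the agent holds spring $\iota$ and already knows a coordinate of level $\iota$, or if $\iota=0$ and it first learns $q_1$. The level revealed is then $\iota+1$. Thus each level $\iota\ge1$ originates at the holders of spring $\iota-1$. It must travel to the holders of spring $\iota$, at distance at least $D$, before level $\iota+1$ can appear. So no agent knows $u_J$ before $(J(k+1)-1)D\ge JkD$ rounds.

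\medskip
In Steps 3--5 we fix $\bx$ with $R_\theta(\bx)\le n\eta^2$, where $\eta\in(0,1)$ will depend only on $\nu$, and show that some agent has $u_J\ne0$. Let $\E_a$ denote the average over $i\in V_a$, with functions evaluated at $x_i$, and let $\E=\frac1K\sum_{a=1}^K\E_a$. For $i\in V_a$ put $s_i=\psi(300+\tilde\phi_a(x_i)/S)\in[0,1]$. The hypothesis gives
\begin{align}\label{hyp}
g:=\frac1n\sum_i\nabla f_i(x_i)=\sum_a\pi_a\E_a\big[s\nabla\tilde\phi_a\big],\qquad\|g\|\le\eta,\qquad\|\bx\|_\cL^2\le n\eta^2/\theta .
\end{align}

\emph{Step 3: the factors $s_i$ are close to one.} The $w_b$-component of $g$ is $\sqrt S\pi_b(\E_bs-\frac13\sum_a\pi_a\E_as)$. Since $S\ge K^2$, any two of the numbers $\E_bs$ differ by at most $2\eta$.

Let $\bar x=\frac1n\sum_ix_i$. By \eqref{floor}, some $a$ has $\tilde\phi_a(\bar x)\ge-299S$, so $\psi(300+\tilde\phi_a/S)$ equals $1$ at $\bar x$. This function is $\mathcal{O}(S^{-1/2})$-Lipschitz. By \eqref{hyp} and \eqref{S},
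\[
\E_a\|x_i-\bar x\|^2\le\frac{\nu K}{n}\cdot\frac{n\eta^2}{\theta\gamma(W)}\le\nu S\eta^2.
\]
Hence $\E_a(1-s)=\mathcal{O}(\eta)$, and so
\begin{align}\label{s}
\E_b(1-s)=\mathcal{O}(\eta)\qquad\text{for every }b.
\end{align}

\emph{Step 4: balancing the push.} Call a group $a\le K$ \emph{done} at stage $j$ if $\E_au_j\ge2M$. Let $p_j$ be the fraction of groups that are done. Under $\E$, each agent has weight at most $\nu/n$. By \eqref{poin}, \eqref{hyp} and Chebyshev's inequality, the agents whose $u_j$ differs from its group mean by at least $M$ have total weight $\mathcal{O}(\eta^2)$. Consequently
\begin{align}\label{done}
\E\psi(u_j/M-3)\le p_j+\mathcal{O}(\eta),\qquad\frac1K\sum_{a\text{ done}}\E_a\xi_j=\mathcal{O}(\eta),\qquad\E\xi_j\le1-p_j+\mathcal{O}(\eta).
\end{align}

Let $v$ have entries $1$ at $q_j$ and $u_j$, entries $1/\sqrt k$ at $y_{j,1},\dots,y_{j,k}$, and zeros elsewhere. Then $\|v\|=\sqrt3$. Every spring is constant along $v$, so $\langle v,\nabla\tilde\phi_\pm\rangle=0$ at every point. For $a\le K$,
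\[
\langle v,\nabla\tilde\phi_a\rangle=-1+\chi_{j-1}\sigma'(q_j)+\psi(u_j/M-3)+e,
\]
where $e$ collects the terms containing the derivative of $\xi_j$, and $|e|\le\frac2M(1+2k^2)\le0.03$. Combining $\langle v,g\rangle\ge-\sqrt3\eta$ with \eqref{s} and \eqref{done} gives
\begin{align}\label{push}
p_j\ge1-\E\chi_{j-1}-0.03-\mathcal{O}(\eta).
\end{align}

\emph{Step 5: the probes restore the push.} For $a,b\le K$,
\[
\frac{\partial\tilde\phi_a}{\partial z_{j,b}}=k(\alpha_{j,b}-1)\Big(\mathbf 1_{a=b}-\frac1K\Big)+e',\qquad|e'|\le\frac1{kK},
\]
where $e'$ comes from $\chi_j\sigma(q_{j+1})$. Let $g_{j,b}$ be the $z_{j,b}$-component of $g$. Then $(K/k)g_{j,b}$ is within $k^{-2}\le0.01$ of $\E_b[s(\alpha_{j,b}-1)]-\E[s(\alpha_{j,b}-1)]$. By \eqref{s},
\[
\E\alpha_{j,b}\le\E_b\alpha_{j,b}+\frac Kk|g_{j,b}|+0.01+\mathcal{O}(\eta).
\]
Sum this over the groups $b$ that are done and divide by $K$. We have $\alpha_{j,b}\le\xi_j$ and $\frac1k\sum_b|g_{j,b}|\le\sqrt K\eta/k\le\eta$. So \eqref{done} gives
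\[
\frac1K\sum_{b\text{ done}}\E\alpha_{j,b}\le0.01+\mathcal{O}(\eta).
\]
For each of the other $(1-p_j)K$ indices, $\E\alpha_{j,b}\le\E\xi_j\le1-p_j+\mathcal{O}(\eta)$. Therefore
\begin{align}\label{amp}
\E\chi_j\le(1-p_j)^2+0.01+\mathcal{O}(\eta).
\end{align}

Fix $\eta$ so small that the $\mathcal{O}(\eta)$ terms in \eqref{push} and \eqref{amp} are at most $0.01$. If $\E\chi_{j-1}\le0.4$, then $p_j\ge0.56$, and then $\E\chi_j\le0.44^2+0.02\le0.4$. Since $\chi_0=0$, induction gives $p_J\ge0.56$. In particular, some agent has $u_J\ne0$.

\emph{Step 6: conclusion.} Scale so that $l=l_0$ and $\epsilon=n\eta^2$, and take $J=\lfloor\eta^2N/(900l_0k^2)\rfloor$. Then $F(0)\le900nS\le\Delta$. For $C_\nu$ large enough, $J\ge1$ and \eqref{S} holds. By Steps 2--5, $R_\theta(\bx^r)>\epsilon$ for all $r<JkD$, and $JkD\ge c_\nu DN/k$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Le6}}
Scale so that $l=1$. The spectrum of $\cL$ lies in $\{0\}\cup[\gamma,2]$, and $R_\theta(\bx)=\|\Pi\nabla f(\bx)\|^2+\theta\|\bx\|_\cL^2$.

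\emph{Gradient tracking.} With $\lambda=2\sin^2\vartheta$, the function $\sin((2j+1)\vartheta)/((2j+1)\sin\vartheta)$ is a polynomial of degree $j$ in $\lambda$. It equals $1$ at $\lambda=0$, and $\lambda$ times its square is at most $2/(2j+1)^2$ on $[0,2]$. Evaluating it at $\cL$, with a suitable $j=\mathcal{O}(\gamma^{-1/2})$, gives a matrix $P$ with
\[
P\Pi=\Pi,\qquad P\cL P\preceq\frac{\gamma}{100}(I_n-\Pi),\qquad\|P-\Pi\|\le0.1 .
\]
Set $\bx^0=0$ and $\bg^0=P\nabla f(0)$, and iterate
\[
\bx^{t+1}=P(\bx^t-\bg^t/2),\qquad\bg^{t+1}=P\big(\bg^t+\nabla f(\bx^{t+1})-\nabla f(\bx^t)\big).
\]
Then $\Pi\bg^t=\Pi\nabla f(\bx^t)$. Let $a_t=\|\Pi\bg^t\|$, $e_t=\|\bx^t-\Pi\bx^t\|$ and $b_t=e_t+\|\bg^t-\Pi\bg^t\|$. We have $e_{t+1}\le0.1b_t$ and $\|\bx^{t+1}-\bx^t\|\le a_t/2+e_t+e_{t+1}$. Hence
\[
b_{t+1}\le0.21b_t+0.05a_t .
\]
Non-negativity and smoothness give $\|\nabla f(0)\|^2\le2\Delta$, so $b_0^2\le0.02\Delta$. Over any initial range of $t$, it follows that $\sum b_t^2\le(\Delta+\sum a_t^2)/10$.

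Smoothness also gives $f(\Pi\bx^{t+1})\le f(\Pi\bx^t)-a_t^2/4+e_t^2/2$. Summing yields $\sum a_t^2\le6\Delta$. Finally, $\theta\|\bx^{t+1}\|_\cL^2\le b_t^2$ because $\theta\gamma\le1$. Thus $\sum R_\theta(\bx^t)\le7\Delta$, and $\mathcal{O}(N)$ iterations of $\mathcal{O}(\gamma^{-1/2})$ rounds each suffice.

\emph{Quadratic penalty.} Let $\rho=4\theta N$ and $\Phi(\bx)=f(\bx)+\frac\rho2\|\bx\|_\cL^2$. Chebyshev approximation on $[1,1+2\rho]$ gives a polynomial $Q$ in $\cL$, of degree $\mathcal{O}(\sqrt\rho)$, such that
\[
\tfrac12(I_n+\rho\cL)^{-1}\preceq Q\preceq(I_n+\rho\cL)^{-1}.
\]
Iterate $\bx^{t+1}=\bx^t-Q\nabla\Phi(\bx^t)$ from $\bx^0=0$. Each step lowers $\Phi$ by at least $\frac12\|\nabla\Phi(\bx^t)\|_Q^2\ge\frac14\|\Pi\nabla f(\bx^t)\|^2$. Since $0\le\Phi(\bx^t)\le\Delta$, one of the first $\lceil8N\rceil$ iterates has $\|\Pi\nabla f(\bx^t)\|^2\le\epsilon/2$. Every iterate has $\theta\|\bx^t\|_\cL^2\le2\theta\Delta/\rho=\epsilon/2$. This takes $\mathcal{O}(\sqrt{\theta N}\,N)$ rounds.\hfill$\blacksquare$

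\end{document}
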